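# Sharp performance bounds for predictive control of translation-invariant mean-field dynamics with strongly convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) without terminal conditions for interacting agents and their mean-field limit. Suppose that the interactions are translation invariant, that the common control is unconstrained and quadratically penalized, and that the state cost is strongly convex along translations. For this class we determine the exact worst-case ratio between the MPC cost and the optimal cost, for every horizon $N\ge2$. In contrast to the estimate of Herty and Zanella, the bound requires no controllability condition and no regularity of the feedback. A second, smaller exact ratio holds when the interactions conserve the mean and the state cost is a strongly convex function of the mean. For translation-invariant models with Lipschitz data we also prove the mean-field limit of the closed loop and characterize its stability.

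## 1 Introduction

Alignment and opinion models describe a population through simple interaction rules between its members. When the population is large, its state is represented by a probability measure. One then looks for control strategies whose quality does not deteriorate with the number $M$ of agents.

Model predictive control is a common choice. It minimizes the cost over the next $N$ time levels, applies the first control, and starts again. A performance bound is a number $\alpha>0$ such that the resulting infinite-horizon cost is at most $1/\alpha$ times the optimal one.

Such bounds were obtained by relaxed dynamic programming in [4, 6], and an explicit constant $\alpha_N$ was computed in [5]. Herty and Zanella [7] carried this estimate to the mean-field limit. They assume exponential controllability of the running cost, positivity of $\alpha_N$, and a modulus of continuity for the MPC feedbacks that is uniform in $M$. They observe that the bound is pessimistic and leave the stability of the mean-field controller open. Later extensions, for instance to detectable costs [9] and inexact models [12], retain a controllability condition on the cost. For related mean-field work on moment-driven control and turnpike estimates we refer to [1, 8].

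A second line of work comes from online optimization with quadratic switching costs. The one-step problem is analysed by Goel, Lin, Sun and Wierman [3]. Regret bounds that decay exponentially with the prediction window are proved in [10]. For controllable linear time-varying systems, Lin et al. [11] obtain a cost ratio exponentially close to one. They require smooth strongly convex costs, a terminal constraint and a sufficiently long horizon. To our knowledge, the exact ratio of MPC without terminal conditions has not been determined for general horizons, even for linear dynamics with strongly convex costs.

The purpose of this paper is to find the best possible constant for the kind of model that motivates [7]. Let the control be unconstrained with penalty $\frac\nu2|u|^2$. Let $\lambda$ be the modulus of strong convexity of the state cost along translations, and define $\rho\in(0,1)$ by $\rho+\rho^{-1}=2+\lambda/\nu$. For translation-invariant interactions and every $N\ge2$, we show that the optimal performance bound is
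$$\alpha_N^\sharp=\frac{(1-\rho^{2N-2})^2}{(1+\rho^{2N-3})(1+\rho^{2N-1})}. \tag{1.1}$$
The interactions may be nonlinear, nonsymmetric and discontinuous, and none of the three hypotheses of [7] listed above is needed. If the interactions conserve the mean and the state cost is a strongly convex function of the mean, the optimal bound is
$$\alpha_N^{\rm st}=\frac{1-\rho^{4N-4}}{1+\rho^{4N-3}}. \tag{1.2}$$
The example of [7] is a worst case for (1.2). The defects $1-\alpha_N^\sharp$ and $1-\alpha_N^{\rm st}$ are of order $\rho^{2N}$ and $\rho^{4N}$. On that example $1-\alpha_N$ is at least of order $\rho^N$, however the controllability constants are chosen.

Our results do not cover all the dynamics and costs admitted in [7], nor active constraints on the control. Some restriction is necessary: Appendix B shows that for general symmetric dynamics no performance bound survives the removal of controllability.

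The paper is organized as follows. Section 2 fixes the notation and presents an alignment model to which the known estimate does not apply. Section 3 proves (1.1) and (1.2). Section 4 treats the mean-field limit and stability, and Section 5 compares the bounds numerically. The appendices contain a sensitivity estimate and the counterexample.

## 2 Notation and a motivating example

Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$ with finite second moment, and let $\mathbf d_1$ be the Kantorovich–Rubinstein distance. We write $\bar f$ for the mean of $f$ and $\tau_sf$ for its translate by $s\in\mathbb R^d$. As in [7], the time step is one and all agents receive the same control:
$$x_{i,n+1}=x_{i,n}+G(x_{i,n},f_n^M)+u_n,\qquad f^M_n=\frac1M\sum_{j=1}^M\delta_{x_{j,n}}. \tag{2.1}$$
The mean-field dynamics is
$$f_{n+1}=\tau_{u_n}\Phi(f_n),\qquad \Phi(f)=(\mathrm{id}+G(\cdot,f))_\#f. \tag{2.2}$$
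We assume that $G(\cdot,f)$ is Borel and that $\Phi$ maps $\mathcal P$ into itself. The semi-discrete equation of [7] is the first-order expansion of this push-forward. Empirical measures of (2.1) solve (2.2) exactly, so a statement about (2.2) covers every $M$ as well as the limit.

Given a state cost $q\ge0$ and $\nu>0$, we set, for $T\le\infty$,
$$\ell(f,u)=q(f)+\frac\nu2|u|^2,\qquad J_T^u(f_0)=\sum_{n=0}^{T-1}\ell(f_n,u_n),\qquad V_T=\inf_uJ^u_T .$$
The MPC feedback $\mu_N(f)$ is the first entry of a minimizer of $u\mapsto J^u_N(f)$. We write $J_T^{MPC}$ for the cost of the closed loop $u_n=\mu_N(f_n)$. The case $N=2$ is instantaneous control.

The controllability condition of [4, 7] asks for $C\ge1$ and $\sigma\in(0,1)$ such that every $f_0$ admits a control with
$$\ell(f_n,u_n)\le C\sigma^nq(f_0),\qquad n\ge0. \tag{2.3}$$
Put $\gamma_k=C\sum_{n<k}\sigma^n$. The estimate of [7] is $\alpha_NJ_\infty^{MPC}\le V_N\le V_\infty$, where
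$$\alpha_N=1-(\gamma_N-1)\frac{\Pi_N}{1-\Pi_N},\qquad \Pi_N=\prod_{k=2}^N\Big(1-\frac1{\gamma_k}\Big). \tag{2.4}$$

Condition (2.3) is restrictive. Take $d=1$, the cost used in [7], and an alignment model in which agents follow only those ahead of them:
$$G(x,f)=\varepsilon\int(y-x)_+\,df(y),\qquad q(f)=\frac\lambda2\bar f^{\,2},\qquad 0<\varepsilon<1. \tag{2.5}$$
If $\bar f_0=0$ and $f_0\ne\delta_0$, the interaction moves the mean. Hence $q(f_0)=0<V_2(f_0)$, and (2.3) fails. With this cost, the same argument applies to every translation-invariant model that does not conserve the mean.

We shall use the constants
$$m=\frac\lambda\nu,\qquad \rho+\frac1\rho=2+m\quad(0<\rho<1),\qquad c_k=\frac{\rho^{1-k}+\rho^k}{1+\rho}.$$
They satisfy $1=c_0=c_1<c_2<\cdots$ and
$$c_{k+1}=(2+m)c_k-c_{k-1},\qquad (c_{k+1}-c_k)^2=m(c_kc_{k+1}-1). \tag{2.6}$$
Throughout, $N\ge2$ and
$$w=N-1,\qquad \Gamma=c_wc_{w+1},\qquad \beta=c_w/c_{w+1}<1.$$
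In this notation (1.1) reads $\alpha_N^\sharp=1-1/\Gamma$.

## 3 Optimal estimates for the MPC cost functional

Let $H$ be a real Hilbert space. We call $\varphi:H\to[0,\infty]$ *$\lambda$-convex* if it is proper and lower semicontinuous and $\varphi-\frac\lambda2|\cdot|^2$ is convex. Its subgradients then satisfy $\langle\xi-\xi',x-x'\rangle\ge\lambda|x-x'|^2$ for $\xi\in\partial\varphi(x)$ and $\xi'\in\partial\varphi(x')$.

The proofs use only the following property of the model.

**Assumption 1.** The controls range over $H$, and $q(f_0)<\infty$. There are $\lambda>0$, a point $s_0\in H$, a linear map $A$ with $\|A\|\le1$, and $\lambda$-convex functions $\varphi_n$ such that, for every control sequence,
$$q(f_n)=\varphi_n(s_n),\qquad s_{n+1}=As_n+u_n,\qquad n\ge0.$$
These objects may depend on $f_0$. We call the problem *stationary* if $A=I$ and $\varphi_n=\varphi+\kappa_n$, with one $\lambda$-convex function $\varphi$ and constants $\kappa_n\ge0$.

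**Example 1 (translation-invariant interactions).** Suppose that $G(x+s,\tau_sf)=G(x,f)$. This holds for $G=\int P(y-x)\,df(y)$ with any kernel $P$, and for bounded confidence models with normalized weights [14]. Then $\Phi\tau_s=\tau_s\Phi$, and so $f_n=\tau_{s_n}\Phi^n(f_0)$ with $s_n=u_0+\dots+u_{n-1}$. Assumption 1 holds as soon as the functions
$$\varphi_n(s)=q(\tau_s\Phi^n(f_0))$$
are $\lambda$-convex. Admissible costs include $\phi(\bar f)+Q(f)$ and $\int\phi\,df+Q(f)$. Here $\phi$ is $\lambda$-convex with quadratic growth, and $Q\ge0$ is any finite translation-invariant functional, such as a nonconvex interaction energy.

One may also confine the agents to a compact convex set $\mathcal X$ that is preserved by the uncontrolled dynamics, by setting $q=\infty$ on measures not supported in $\mathcal X$. Controls that respect this constraint satisfy $|u_n|\le\operatorname{diam}\mathcal X$. A compact control set containing this ball is therefore no restriction.

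**Example 2 (conserved mean).** Suppose that $\int G(x,f)\,df(x)=0$ for all $f$. An example is $G=\int P(x,y,f)(y-x)\,df(y)$ with $P$ bounded and symmetric in $x,y$. If $q(f)=\phi(\bar f)$ with $\phi$ finite and $\lambda$-convex, the problem is stationary with $s_n=\bar f_n$. Translation invariance is not needed here.

**Example 3 (individual controls).** Let $H=L^2(\Omega;\mathbb R^d)$, where the probability space $\Omega$ labels the agents. Consider $X_{n+1}=X_n+p(\mathbb EX_n-X_n)+u_n$ with $0\le p\le2$, and let $f_n$ be the law of $X_n$. For $q=\int\phi\,df$ as in Example 1, Assumption 1 holds with $s_n=X_n$.

In the proofs we divide all costs by $\nu$. Thus $\nu=1$ and the $\varphi_n$ are $m$-convex. Given $x\in H$ and $m$-convex functions $\psi_1,\dots,\psi_w$, define the cost of a path $z=(z_1,\dots,z_w)$ by
$$\mathcal C(z)=\sum_{k=1}^w\Big(\psi_k(z_k)+\frac12|z_k-Az_{k-1}|^2\Big),\qquad z_0=x.$$
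For a *terminal slope* $\eta\in H$, let $z(\eta)$ be the unique minimizer of $\mathcal C(z)-\langle\eta,z_w\rangle$. With $p_k=z_k-Az_{k-1}$, it is characterized by
$$A^*p_{k+1}-p_k\in\partial\psi_k(z_k)\quad(k<w),\qquad \eta-p_w\in\partial\psi_w(z_w). \tag{3.1}$$
The last control in a minimizer of $J_N^u$ is zero. The MPC plan at time $n$ is therefore $z(0)$ for $x=s_n$ and $\psi_k=\varphi_{n+k}$. In particular, the closed loop exists and is unique.

The first lemma measures the influence of the terminal slope on the first step. It is an explicit, nonsmooth counterpart of the exponential sensitivity bounds used in [11]. Its proof is in Appendix A.

**Lemma 1.** *For every $w\ge1$ and all $\eta,\eta'\in H$,*
$$|z_1(\eta)-z_1(\eta')|\le|\eta-\eta'|/c_{w+1}.$$

The next lemma is the main step. It says that any path can be exchanged for one that begins with the MPC step, with a saving that pays for the displacement of the endpoint. For $w=1$ this is the classical three-point inequality for proximal maps.

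**Lemma 2.** *For every path $z$ there is a path $z'$ with $z_1'=z_1(0)$ and*
$$\mathcal C(z')+\frac\Gamma2|z'_w-z_w|^2\le\mathcal C(z). \tag{3.2}$$

*Proof.* If $w=1$, then $\mathcal C$ is strongly convex with modulus $1+m=\Gamma$, and we take $z'=z(0)$.

Let $w\ge2$. Denote by $S(y,\eta)$ the minimum of $\mathcal C(z)-\langle\eta,z_w\rangle$ over the paths with $z_1=y$. Then
$$S(y,\eta)=\psi_1(y)+\tfrac12|y-Ax|^2+h_\eta(y),$$
where $h_\eta(y)$ is the optimal value of the remaining $w-1$ steps. The function $h_\eta$ is finite and convex.

Let $\zeta(y,\eta)$ be the first state of the optimal remaining path, and put $g=A^*(Ay-\zeta(y,\eta))$. Using the same remaining path from another point $y'$ gives
$$h_\eta(y')\le h_\eta(y)+\langle g,y'-y\rangle+\tfrac12|y'-y|^2.$$
Together with convexity, this shows that $h_\eta$ is differentiable with $\nabla h_\eta(y)=g$. By Lemma 1 for $w-1$ steps, $h_\eta-h_{\eta'}$ is Lipschitz with constant $|\eta-\eta'|/c_w$.

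Fix $\eta$ and set $y_t=z_1(t\eta)$, which minimizes $S(\cdot,t\eta)$. For $0\le t<t'\le1$ we have $S(y_t,t\eta)\le S(y_{t'},t\eta)$. Using Lemma 1 once more, we get
$$
\begin{aligned}
S(y_t,\eta)-S(y_{t'},\eta)&\le(h_\eta-h_{t\eta})(y_t)-(h_\eta-h_{t\eta})(y_{t'})\\
&\le\frac{(1-t)|\eta|}{c_w}\cdot\frac{(t'-t)|\eta|}{c_{w+1}} .
\end{aligned}
$$
We sum over a partition of $[0,1]$ and let its mesh tend to zero. This gives
$$S(z_1(0),\eta)\le\min_yS(y,\eta)+\frac{|\eta|^2}{2\Gamma}. \tag{3.3}$$

Now let $z'$ minimize the left side of (3.2) among the paths with first state $z_1(0)$. Put $\eta=\Gamma(z_w-z'_w)$. By the first-order condition, $z'$ attains the minimum that defines $S(z_1(0),\eta)$. Hence (3.3) yields
$$\mathcal C(z')-\langle\eta,z'_w\rangle\le\mathcal C(z)-\langle\eta,z_w\rangle+\frac{|\eta|^2}{2\Gamma}.$$
Substituting the value of $\eta$ gives (3.2). ∎

**Theorem 1.** *Let Assumption 1 hold, let $N\ge2$, and let $(f_n)$ be the MPC closed loop. For every control sequence $v$ and every finite $T\ge0$,*
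$$J_T^{MPC}(f_0)+V_N(f_T)\le J^v_{T+N}(f_0)+\Big(\frac1{\alpha_N^\sharp}-1\Big)\frac\nu2\sum_{n=N-1}^{T+N-2}|v_n|^2. \tag{3.4}$$
*In particular,*
$$\alpha_N^\sharp\,J_\infty^{MPC}(f_0)\le V_\infty(f_0). \tag{3.5}$$
*For all $\lambda,\nu>0$ and $N\ge2$, the constant in (3.5) cannot be increased. This remains true within the family (2.5), with any fixed number $M\ge2$ of agents.*

*Proof.* Let $s_n,u_n$ be the closed-loop states and controls in $H$. Let $y_n$ be the states generated by $v$ from $y_0=s_0$. We may assume that $J^v_{T+N}(f_0)<\infty$. Write $\mathcal C^n$ for the path cost at time $n$, and define
$$F_n=\sum_{j<n}\Big(\frac12|u_j|^2+\varphi_{j+1}(s_{j+1})\Big)+\inf\{\mathcal C^n(z):z_w=y_{n+w}\}.$$
This is the cost already paid plus the cost of joining the competitor at the end of the current horizon. It is a variant of the work function of online computation [2].

Take a path $z$ with $z_w=y_{n+w}$, and let $z'$ be given by Lemma 2. Since $z_1'=s_{n+1}$, the path $(z'_2,\dots,z_w',y_{n+w+1})$ is admissible in the definition of $F_{n+1}$. Its last control is $v_{n+w}+A(z_w-z'_w)$. Because $\alpha_N^\sharp+1/\Gamma=1$ and $\|A\|\le1$,
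$$|v_{n+w}+A(z_w-z_w')|^2\le\frac{|v_{n+w}|^2}{\alpha_N^\sharp}+\Gamma|z_w-z'_w|^2.$$
The last term is absorbed by (3.2). Taking the infimum over $z$, we obtain
$$F_{n+1}\le F_n+\varphi_{n+w+1}(y_{n+w+1})+\frac{|v_{n+w}|^2}{2\alpha_N^\sharp}.$$
Moreover,
$$F_0\le\mathcal C^0(y_1,\dots,y_w),\qquad q(f_0)+F_T\ge J_T^{MPC}(f_0)+V_N(f_T).$$
Summing over $n<T$ proves (3.4). Letting $T\to\infty$ and minimizing over $v$ proves (3.5).

For optimality, consider (2.5). Let $f_0$ have mean zero and two atoms, the upper one of mass $\vartheta=1/M$. Whatever the control, their distance is multiplied by $r=1-\varepsilon\vartheta$ at each step. Choose the initial distance $1/(\varepsilon\vartheta(1-\vartheta))$. Then $Y_n=\bar f_n$ satisfies
$$Y_{n+1}=Y_n+r^n+u_n,\qquad Y_0=0.$$
The control $v_n=-r^n$ shows that $(1-r^2)V_\infty(f_0)\le\frac12$.

The MPC plan $z$ at time $n$ has controls $p_k=z_k-z_{k-1}-r^{n+k-1}$. It is determined by the linear system
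$$z_0=Y_n,\qquad p_{k+1}-p_k=mz_k\quad(1\le k\le w),\qquad p_{w+1}=0.$$
Without the drift terms, the solution is $z_k=Y_nc_{w+1-k}/c_{w+1}$. By linearity,
$$Y_{n+1}=\beta Y_n+\chi(r)r^n$$
for a polynomial $\chi$ depending only on $m$ and $N$. For $r=1$ the recurrence and the terminal condition are solved by $z_k=y_*c_k$, where $y_*=1/(c_{w+1}-c_w)$. This solution has $z_0=z_1=y_*$, so $\chi(1)=(1-\beta)y_*$.

For $r>\beta$, put $a=\chi(r)/(r-\beta)$. Then
$$Y_n=a(r^n-\beta^n),\qquad u_n=-\big(1+a(1-r)\big)r^n+a(1-\beta)\beta^n.$$
As $\varepsilon\to0$ we have $r\to1$ and $a\to y_*$, and the terms containing $\beta^n$ contribute a bounded amount to the cost. By (2.6),
$$(1-r^2)J_\infty^{MPC}(f_0)\longrightarrow\frac{1+my_*^2}2=\frac12\cdot\frac{\Gamma}{\Gamma-1}=\frac1{2\alpha_N^\sharp}.$$
Hence no larger constant is possible. ∎

For $N=2$ and $A=I$, the upper bound $1/\alpha_2^\sharp=1+\nu/\lambda$ is contained in the analysis of [3].

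Estimate (3.4) charges only the competitor's control effort. It remains informative when $V_\infty=\infty$, as happens when the cost penalizes the spread of persistent opinion clusters. Unlike in [7], the right side of (3.5) cannot be replaced by $V_N$: in the example above, $V_N(f_0)$ stays bounded while the closed-loop cost diverges.

In the stationary case the exponent doubles again. The proof uses the comparison argument for second-order difference inclusions of monotone type, see [13], and ends with a relaxed dynamic programming inequality as in [6].

**Theorem 2.** *Let Assumption 1 hold, let the problem be stationary, and let $N\ge2$. Then*
$$\alpha_N^{\rm st}J_\infty^{MPC}(f_0)\le V_\infty(f_0).$$
*Equality holds for every $f_0$ in Example 2 with $q(f)=\frac\lambda2|\bar f|^2$.*

*Proof.* Adding the same nonnegative constant to both costs preserves the inequality. After a translation we may thus assume that $\kappa_n=0$ and $\min\varphi=\varphi(0)=0$. Then $\varphi\ge\frac m2|\cdot|^2$. Define
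$$E(z)=\sum_{k\ge1}\Big(\varphi(z_k)+\frac12|z_k-z_{k-1}|^2\Big),\qquad W(x)=\min_{z_0=x}E(z).$$
Paths of finite cost are square summable. The minimum is attained because $E$ is proper, lower semicontinuous and strongly convex on $\ell^2(H)$. For $e\in\ell^2(H)$ with $e_0=0$, expanding the squares gives
$$\sum_{k\ge1}\big(m|e_k|^2+|e_k-e_{k-1}|^2\big)=\frac1\rho\sum_{k\ge1}|e_k-\rho e_{k-1}|^2\ge\frac{|e_1|^2}\rho. \tag{3.6}$$

Consider one MPC step from $x$ to $x^+=x+u$, and put $L=\frac12|u|^2+\varphi(x^+)$. Let $z_0=x$ and $z_1=x^+$, and continue with the optimal infinite path from $x^+$. Thus $E(z)=L+W(x^+)$. Write $p_k=z_k-z_{k-1}$. Let $u'$ be the second control of the MPC plan, which is zero if $w=1$, and put $\delta=p_2-u'$. The optimality conditions give
$$p_2-p_1-\delta\in\partial\varphi(z_1),\qquad p_{k+1}-p_k\in\partial\varphi(z_k)\quad(k\ge2). \tag{3.7}$$

*The loss in one step.* By (3.7), strong convexity and (3.6), every $e$ as above satisfies
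$$E(z+e)\ge E(z)-\langle\delta,e_1\rangle+\frac{|e_1|^2}{2\rho}.$$
Therefore
$$W(x)\ge L+W(x^+)-\frac\rho2|\delta|^2. \tag{3.8}$$

*A bound for $\delta$.* Set $a_1=|u|+|\delta|$ and $a_k=|p_k|$ for $k\ge2$. Strong monotonicity of $\partial\varphi$ at $z_k$ and $z_{k-1}$ gives $a_{k+1}+a_{k-1}\ge(2+m)a_k$ for $k\ge2$. Equivalently,
$$a_{k+1}-\rho a_k\ge\rho^{-1}(a_k-\rho a_{k-1}).$$
The sequence $(a_k)$ is bounded, so $a_k\le\rho a_{k-1}$ for all $k\ge2$.

If $w\ge2$, the path $(z_2,\dots,z_w)$ and the remainder of the MPC plan both start from $x^+$. They satisfy (3.1) with terminal slopes $p_{w+1}$ and $0$, respectively. Lemma 1 for $w-1$ steps gives $|\delta|\le|p_{w+1}|/c_w$. For $w=1$ this inequality is an identity. With $\theta=\rho^{w-1}/c_w\le1$, we conclude that
$$|\delta|\le\theta|p_2|,\qquad |u|\ge(\rho^{-1}-\theta)|p_2|. \tag{3.9}$$

*A bound for the state cost.* For $k\ge2$, (3.7) implies
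$$\varphi(z_{k-1})-\varphi(z_k)\ge\Big(1+\frac m2\Big)|p_k|^2-\langle p_{k+1},p_k\rangle.$$
Summing and applying (3.6) to $(e_1,e_2,\dots)=(p_2,p_3,\dots)$, we get $\varphi(x^+)\ge|p_2|^2/(2\rho)$. Together with (3.9), this gives $\frac\rho2|\delta|^2\le\omega L$, where
$$\omega=\frac{\rho\theta^2}{(\rho^{-1}-\theta)^2+\rho^{-1}}=\frac{(1+\rho)\rho^{4w-1}}{1+\rho^{4w-1}}<1.$$
The second equality follows from $\rho\theta=(1+\rho)\rho^{2w-1}/(1+\rho^{2w-1})$.

*Summation.* Now (3.8) gives $(1-\omega)L\le W(x)-W(x^+)$. We sum along the closed loop and use $V_\infty(f_0)=\varphi(s_0)+W(s_0)$ to find
$$J_\infty^{MPC}(f_0)\le V_\infty(f_0)+\frac\omega{1-\omega}W(s_0).$$
The function $\tilde\varphi=\varphi-\frac m2|\cdot|^2$ is convex and vanishes at $0$, so $\tilde\varphi(\rho^kx)\le\rho^k\tilde\varphi(x)$. Since $m=(1-\rho)^2/\rho$, the path $z_k=\rho^kx$ yields
$$W(x)\le\frac{1-\rho}2|x|^2+\frac\rho{1-\rho}\tilde\varphi(x)=\frac\rho{1-\rho}\varphi(x).$$
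Hence $W(s_0)\le\rho V_\infty(f_0)$. The estimate follows because $1+\rho\omega/(1-\omega)=1/\alpha_N^{\rm st}$.

Finally, let $\varphi=\frac m2|\cdot|^2$. The optimal path is $\rho^ns_0$ and the closed loop is $\beta^ns_0$. Thus
$$V_\infty=\frac{1-\rho}{2\rho}|s_0|^2,\qquad J_\infty^{MPC}=\frac{m+(1-\beta)^2}{2(1-\beta^2)}|s_0|^2=\frac{1+\rho^{4w+1}}{1-\rho^{4w}}\,V_\infty.\qquad∎$$

## 4 Mean-field limit and stability of the controller

We return to Example 1. Write $f^c=\tau_{-\bar f}f$ for the centered measure, and let $\Psi(f)=\Phi(f)^c$. For every control sequence we have $f_n^c=\Psi^n(f_0^c)$, so no common control can change the shape of the population. The next result shows that this is the only obstruction to stability. It also derives the regularity of the feedback, which is a hypothesis in [7].

**Theorem 3.** *Let $N\ge2$ and let $G$ be translation invariant. Suppose that $s\mapsto q(\tau_sf)$ is finite, differentiable and $\lambda$-convex for all $f\in\mathcal P$, with gradient $Dq(f)$ at $s=0$. Assume that*
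$$|G(x,f)-G(y,h)|\le L_0\big(|x-y|+\mathbf d_1(f,h)\big),\qquad|Dq(f)-Dq(h)|\le L_0\,\mathbf d_1(f,h).$$
*Then $\mu_N$ is Lipschitz on $\mathcal P$, and any two closed loops satisfy*
$$\mathbf d_1(f_n,h_n)\le\beta^n|\bar f_0-\bar h_0|+K\sum_{j=0}^n\beta^{n-j}\,\mathbf d_1\big(\Psi^j(f_0^c),\Psi^j(h_0^c)\big), \tag{4.1}$$
*with $K=K(N,L_0,\lambda,\nu)$. Moreover:*

*(i) If $\mathbf d_1(f_0^M,f_0)\to0$, the $M$-agent closed loops and their controls converge to the mean-field ones at every time. The convergence is uniform in time if the centered uncontrolled evolutions converge uniformly in time.*

*(ii) If $\Psi(f_*)=f_*$, exactly one translate of $f_*$ is an equilibrium of the closed loop. It is Lyapunov stable if and only if $f_*$ is Lyapunov stable for $\Psi$ on centered measures. It attracts $f_0$ if and only if $\Psi^n(f_0^c)\to f_*$.*

*Proof.* An optimal coupling shows that $\Phi$ is $(1+2L_0)$-Lipschitz. The function $u\mapsto J_N^u(f)$ is $\nu$-strongly convex, and
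$$\nabla_{u_j}J_N^u(f)=\nu u_j+\sum_{k=j+1}^{w}Dq\big(\tau_{u_0+\dots+u_{k-1}}\Phi^k(f)\big).$$
This gradient is Lipschitz in $f$, uniformly in $u$. Hence the minimizer is Lipschitz in $f$. So is the next mean of the closed loop,
$$\Lambda(f)=\overline{\Phi(f)}+\mu_N(f).$$
Let $K_1$ be a Lipschitz constant of $\Lambda$.

We claim that $s\mapsto\Lambda(\tau_sf)$ is $\beta$-Lipschitz. Indeed, $\Lambda(\tau_sf)=\overline{\Phi(f)}+z_1$, where $z$ minimizes $\mathcal C$ with $A=I$, $z_0=s$ and $\psi_k(y)=q(\tau_y\Phi^k(f))/\nu$. Let $e_k$ be the difference of the minimizers for two values of $s$, and set $e_{w+1}=e_w$. By (3.1) and strong monotonicity,
$$|e_{k+1}|+|e_{k-1}|\ge(2+m)|e_k|,\qquad1\le k\le w.$$
Put $a_j=|e_{w+1-j}|$. By (2.6), the quantity $a_{j+1}c_j-a_jc_{j+1}$ is nondecreasing for $0\le j\le w$, and it vanishes at $j=0$. At $j=w$ this gives $|e_1|\le\beta|e_0|$, which proves the claim.

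It follows that
$$|\bar f_{n+1}-\bar h_{n+1}|\le\beta|\bar f_n-\bar h_n|+K_1\mathbf d_1(f_n^c,h_n^c).$$
We iterate and use $\mathbf d_1(f,h)\le|\bar f-\bar h|+\mathbf d_1(f^c,h^c)$. This proves (4.1) with $K=\max\{1,K_1/\beta\}$.

Since $\mathbf d_1(f^c,h^c)\le2\mathbf d_1(f,h)$, the map $\Psi$ is continuous, and (i) follows from (4.1). In (ii), the equilibrium corresponds to the unique fixed point of the contraction $s\mapsto\Lambda(\tau_sf_*)$. Both "if" statements follow from (4.1), with $h_n$ equal to this equilibrium. The converses follow from $f_n^c=\Psi^n(f_0^c)$ and the continuity of centering. ∎

For linear alignment, $G(x,f)=p(\bar f-x)$ with $0<p<2$, the map $\Psi$ contracts centered measures by the factor $|1-p|$. For every $N\ge2$ the closed loop is then globally exponentially stable, and its mean-field limit is uniform in time. This includes the model simulated in [7].

## 5 Numerical comparison

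We evaluate the bounds on the example of [7], where $\bar f_{n+1}=\bar f_n+u_n$, $q=\frac12\bar f^{\,2}$ and $\nu=100$. The controllability constants used there are $C=1+\nu/(1+\nu)^2$ and $\sigma=(\nu/(1+\nu))^2$.

Expression (2.4) is decreasing in each $\gamma_k$ and equals $1-\sigma^N$ when $C=1$. Hence $\alpha_N\le1-\sigma^N$. The table lists the horizon from which each formula guarantees a given excess over the optimal cost.

| Excess cost | Estimate of [7] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| 10% | at least 121 | 20 | 9 |
| 1% | at least 232 | 32 | 15 |

The last column is exact for this example. The column for Theorem 1 remains valid for every translation-invariant interaction.

Better controllability constants shorten the horizons obtained from (2.4), but they cannot give our exponents. To see this, note that $V_k=\gamma_k^*q$ in this example, where dynamic programming gives
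$$\gamma_1^*=1,\qquad\gamma^*_{k+1}=1+\frac{c_k}{c_{k+1}}\gamma_k^*.$$
Any constants with $V_k\le\gamma_kq$ satisfy $\gamma_k\ge\gamma_k^*$. The product $\prod_{k=2}^N(1-1/\gamma_k^*)$ telescopes to $1/(c_N\gamma_N^*)$. Since $\gamma_N^*\ge\gamma_2^*=(2+m)/(1+m)$, we obtain
$$1-\alpha_N\ge\frac{\gamma_N^*-1}{c_N\gamma_N^*}\ge\frac1{(2+m)c_N}.$$
The right side is of order $\rho^N$, compared with $\rho^{2N}$ in Theorem 1 and $\rho^{4N}$ in Theorem 2.

## 6 Conclusion

For translation-invariant interactions, an unconstrained and quadratically penalized control, and state costs that are strongly convex along translations, we have determined the worst-case performance of MPC at every horizon. The constant is the same for every $M\ge2$ and in the mean-field limit, and no controllability is required. Stationary problems have a better exact constant. Under the Lipschitz assumptions of Theorem 3, the closed loop is stable precisely when the centered uncontrolled dynamics is. Active control constraints and individual controls combined with nonlinear interactions are not treated here.

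## Appendix A. Proof of Lemma 1

Let $e_k=z_k(\eta)-z_k(\eta')$, so that $e_0=0$. Put $\xi_k=A^*(e_{k+1}-Ae_k)$ for $k<w$, and $\xi_w=\eta-\eta'$. By (3.1) and strong monotonicity,
$$\langle\xi_k,e_k\rangle\ge\langle e_k-Ae_{k-1},e_k\rangle+m|e_k|^2,\qquad1\le k\le w.$$
There is nothing to prove if $e_1=0$. The inequalities are homogeneous, so we may assume that $|e_1|=1$.

Write $d_k=|e_k|$ and $b_k=|Ae_k|\le d_k$. When $d_k>0$, set $\pi_k=\langle\xi_k,e_k\rangle/d_k$. Then
$$\pi_k\ge(1+m)d_k-b_{k-1}. \tag{A.1}$$
We show by induction that $d_k>0$ and
$$\pi_k+(1-r^{-1})d_k\ge r^k\qquad\text{for both }r=\rho\text{ and }r=\rho^{-1}. \tag{A.2}$$
For $k=1$ this follows from (A.1) and $r+r^{-1}=2+m$.

Assume the claim for some $k<w$. The choice $r=\rho$ gives
$$\pi_k>(\rho^{-1}-1)d_k\ge(1-\rho)d_k>0.$$
Hence $\langle e_{k+1}-Ae_k,Ae_k\rangle=\pi_kd_k>0$. It follows that $b_k>0$ and
$$d_{k+1}\ge\frac{\langle e_{k+1},Ae_k\rangle}{b_k}=b_k+\frac{\pi_kd_k}{b_k}>0.$$
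By (A.1), for either value of $r$,
$$
\begin{aligned}
\pi_{k+1}+(1-r^{-1})d_{k+1}&\ge rd_{k+1}-b_k\\
&\ge r\Big[\frac{\pi_kd_k}{b_k}+(1-r^{-1})b_k\Big]\ge r\big[\pi_k+(1-r^{-1})d_k\big].
\end{aligned}
$$
For the last step, the difference of the two brackets equals $(d_k-b_k)(\pi_k/b_k-1+r^{-1})$. It is nonnegative because $\pi_k/b_k\ge1-\rho\ge1-r^{-1}$. This proves (A.2).

At $k=w$, we add $\rho$ times the inequality for $r=\rho$ to the inequality for $r=\rho^{-1}$. The terms in $d_w$ cancel, leaving
$$(1+\rho)\pi_w\ge\rho^{-w}+\rho^{w+1}.$$
Therefore $|\eta-\eta'|\ge\pi_w\ge c_{w+1}$. ∎

## Appendix B. General symmetric dynamics

Fix $N\ge2$. We construct a symmetric Lipschitz system of two agents, with $q=\frac\lambda2\bar f^{\,2}$, for which $V_\infty<\infty=J^{MPC}_\infty$ at some initial state.

Let $Y=(x_1+x_2)/2$ and $D=|x_1-x_2|$. Define
$$b(D)=\min\{(D-N)_+,1\},\qquad\Theta(D,Y)=\min\{2D,D+1\}\cdot\min\{1,|D-2|+|Y-1|\}.$$
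For $\{i,j\}=\{1,2\}$, let
$$x_i^+=Y+b(D)+\tfrac12\operatorname{sgn}(x_i-x_j)\,\Theta(D,Y)+u.$$
This map is Lipschitz because $\Theta$ is Lipschitz and $\Theta(0,Y)=0$. It gives $Y^+=Y+b(D)+u$ and $D^+=\Theta(D,Y)$.

Start from $(D_0,Y_0)=(1,0)$. The controls $1,-1,0,0,\dots$ lead to $(2,1)$ and then to the equilibrium $(0,0)$. Hence $V_\infty<\infty$.

On the other hand, the zero control has zero cost over the first $N$ time levels, so MPC chooses $u_0=0$. Then $D_n=n+1$ for all $n$, whatever the later controls. For $n\ge N$ we have $Y_{n+1}-Y_n-u_n=1$, and so the closed-loop cost is infinite.

## References

[1] G. Albi, M. Herty, D. Kalise, C. Segala, *Moment-driven predictive control of mean-field collective dynamics*, arXiv:2101.01970.

[2] A. Borodin, R. El-Yaniv, *Online Computation and Competitive Analysis*, Cambridge University Press, 1998.

[3] G. Goel, Y. Lin, H. Sun, A. Wierman, *Beyond online balanced descent: an optimal algorithm for smoothed online optimization*, NeurIPS 2019, arXiv:1905.12776.

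[4] L. Grüne, *Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems*, SIAM J. Control Optim. 48 (2009).

[5] L. Grüne, J. Pannek, M. Seehafer, K. Worthmann, *Analysis of unconstrained nonlinear MPC schemes with time varying control horizon*, SIAM J. Control Optim. 48 (2010), arXiv:1006.2529.

[6] L. Grüne, A. Rantzer, *On the infinite horizon performance of receding horizon controllers*, IEEE Trans. Automat. Control 53 (2008).

[7] M. Herty, M. Zanella, *Performance bounds for the mean-field limit of constrained dynamics*, arXiv:1511.08364.

[8] M. Herty, Y. Zhou, *Exponential turnpike property for particle systems and mean-field limit*, arXiv:2406.17127.

[9] J. Köhler, M. N. Zeilinger, L. Grüne, *Stability and performance analysis of NMPC: detectable stage costs and general terminal costs*, arXiv:2110.11021.

[10] Y. Li, G. Qu, N. Li, *Online optimization with predictions and switching costs: fast algorithms and the fundamental limit*, arXiv:1801.07780.

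[11] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, A. Wierman, *Perturbation-based regret analysis of predictive control in linear time varying systems*, arXiv:2106.10497.

[12] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, M. Granzotto, *Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality*, arXiv:2604.08521.

[13] G. Moroşanu, *Second order difference equations of monotone type*, Numer. Funct. Anal. Optim. 1 (1979).

[14] S. Motsch, E. Tadmor, *Heterophilious dynamics enhances consensus*, SIAM Rev. 56 (2014).
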